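# Testing Discrete Distributions with Sublogarithmic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Diakonikolas, Gouleakis, Kane and Rao (COLT 2019) proved that a one-pass uniformity tester on $[n]$ with $m$ bits of memory needs $\Omega(n/m)$ samples. They asked whether testing is possible at all with $o(\log n)$ bits. We answer this question in the model of their lower bound, where the update rule may depend on the position in the stream. Testing remains possible, but it is polynomially more expensive than their bound indicates. For every sufficiently small constant distance we prove the following.

1. Uniformity testing takes $\Theta(n^{3/2}/2^m)$ samples for all $3\le m\le\frac12\log n$. With a read-only random seed of $r$ bits it takes $\Theta(n^{3/2}/2^{m+r/2})$ samples, for $m\ge4$ and $2m+r\le\log n$.
2. Closeness testing with a sufficiently large constant number of bits takes $\tilde\Theta(n^2)$ samples. The complexity stays $n^{2-o(1)}$ up to $(1-\delta)\log\log n$ bits, and is $O(n^{1.97})$ with $\log\log n+O(1)$ bits.

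Our lower bounds construct the hard input from the tester, by bounding the curvature of its acceptance probability.

## 1 Introduction

### 1.1 Background

At constant distance, testing whether a distribution on $[n]$ is uniform takes $\Theta(\sqrt n)$ samples [GR00, Pan08]. Testing whether two unknown distributions are equal takes $\Theta(n^{2/3})$ samples [BFR+00, CDVV14]. Both are far below the $\Theta(n)$ samples needed for learning.

Diakonikolas, Gouleakis, Kane and Rao [DGKR19] studied these problems for algorithms that read the samples once and keep $m$ bits. For a wide range of $m\gg\log n$, they gave a uniformity tester with $O(n\log n/(m\epsilon^4))$ samples and a closeness tester with $O(n\sqrt{\log n/m}/\epsilon^2)$ samples. They also proved a lower bound of $\Omega(n/(m\epsilon^2))$ for every $m$. Their concluding section asks whether any tester works with $o(\log n)$ bits, which is too little to hold a single sample.

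Extrapolating their tradeoff suggests that about $n$ samples should suffice in this range. We show that a different law takes over. For uniformity, every bit removed below $\frac12\log n$ doubles the number of samples.

**Computational Model.** A tester has $2^m$ states. Its next state may depend on its current state, the current sample, the position in the stream, and fresh coin tosses. It is therefore a randomized read-once branching program of width $2^m$, or a time-varying machine in the sense of Cover [Cov69]. The lower bound of [DGKR19] is proved for such testers. The dependence on the position is necessary for the question to be meaningful, since time-invariant testers need $\Omega(n)$ states however many samples they take [BOS22].

A coin toss is forgotten unless it is stored in the state. We also consider testers with a *seed* of $r$ random bits, which can be read at all times and is not counted as memory. Testers have no seed unless we say so.

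### 1.2 Our Contributions

Fix a constant $\epsilon\le1/8$. We obtain the following results.

1. **Uniformity.** For $3\le m\le\frac12\log n$, the sample complexity is $\Theta(n^{3/2}/2^m)$ (Theorems 4 and 6). The tester is deterministic, and the lower bound holds for randomized testers. Together with earlier work, this gives the sample complexity for every $m\ge3$:
$$\tilde\Theta\left(\frac{n^{3/2}}{2^m}+\frac nm+\sqrt n\right).$$

2. **Stored randomness.** With an $r$-bit seed, the complexity of uniformity testing is $\Theta(n^{3/2}/2^{m+r/2})$ whenever $m\ge4$ and $2m+r\le\log n$ (Theorems 5 and 6). Thus one bit of memory is worth two bits of seed.

3. **Closeness.** Every $m$-bit tester needs $n^2/(\log n)^{O(2^m)}$ samples (Theorem 12). An absolute constant number $m_0$ of bits suffices with $O(n^2)$ samples, and $\log\log n+O(1)$ bits suffice with $O(n^{1.97})$ samples (Theorem 8). Hence the memory at which the exponent first drops below $2$ is $(1+o(1))\log\log n$.

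Table 1 lists these bounds. To our knowledge, the best earlier lower bound in every row was $\Omega(n/m)$.

| Property | Conditions | Upper bound | Lower bound |
|---|---|---|---|
| Uniformity | $3\le m\le\frac12\log n$ | $O(n^{3/2}/2^m)$ | $\Omega(n^{3/2}/2^m)$ |
| Uniformity, $r$-bit seed | $m\ge4$, $2m+r\le\log n$ | $O(n^{3/2}/2^{m+r/2})$ | $\Omega(n^{3/2}/2^{m+r/2})$ |
| Closeness | constant $m\ge m_0$ | $O(n^2)$ | $n^2/\mathrm{polylog}(n)$ |
| Closeness | $m_0\le m\le(1-\delta)\log\log n$ | $O(n^2)$ | $n^{2-o(1)}$ |
| Closeness | $m=\log\log n+C$, $C$ large | $O(n^{1.97})$ | $\Omega(n^{3/2}/\log n)$ |

*Table 1: Sample complexity at constant distance.*

The bounds are tight in $n$, $m$ and $r$ as shown, but we do not determine the dependence on $\epsilon$. For uniformity, our lower bound scales as $\epsilon^{-2}$. Our upper bound scales as $\epsilon^{-4}$ when $\epsilon^{-2}\ll2^m\ll\epsilon^2\sqrt n$. In the other upper bounds, the hidden constants are exponential in $\mathrm{poly}(1/\epsilon)$.

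### 1.3 Overview of our Approach

**Uniformity Testing Algorithms.** We run the bipartite collision test of [DGKR19] on one small part of the domain at a time. Split $[n]$ into blocks of about $2^m$ elements, and give each block its own stretch of about $\sqrt n$ samples. The position in the stream identifies the block, so $m$ bits can store an element of it. A pass over all blocks sees a constant number of collisions in expectation, and sees more when the distribution is far from uniform.

**Uniformity Lower Bound.** The proof in [DGKR19] uses a prior on distributions that is fixed in advance. Any such proof also applies to seeded testers, so by Theorem 5 it cannot give more than $O(n)$. The hard distribution must depend on the tester.

Let $f(p)$ be the acceptance probability on input $p$. Its Hessian is a sum over pairs of positions in the stream. Cut the stream into about $n/2^m$ windows. Pairs in different windows interact only through the states at the cuts, so their contribution vanishes on a large subspace. Pairs in the same window contribute little, because the conditional acceptance probability is a bounded martingale. Therefore $f$ has many nearly flat directions at every point.

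We then maximize $f(p)$ plus a small multiple of $\|p-U_n\|_2^2$ over a box around the uniform distribution $U_n$. The flat directions force most coordinates of the maximizer to the boundary. The maximizer is thus far from uniform, yet it is accepted almost as often as $U_n$.

**Closeness Testing Algorithms.** Wait for two occurrences of a fixed element, and check whether they came from the same source. This bit is fair if $p=q$, and is otherwise biased towards agreement. Waiting $n$ steps for each element gives an $O(n^2)$ tester. Shorter waits give polynomially small biases. These can be amplified by a read-once formula of logarithmic depth, which takes $O(\log n)$ states to evaluate.

**Closeness Lower Bound.** We hide the discrepancy among randomly placed heavy elements on which $p$ and $q$ nearly agree. A Fourier growth bound for narrow branching programs shows that the tester is insensitive to a discrepancy at a typical heavy element. It remains to show that light elements cannot be treated differently.

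At each step, only a few elements have a distinctive effect on the transition matrix. If the stream is much shorter than $n^2$, a typical element plays this role for far fewer than $n$ steps. We deduce that the tester's sensitivity to that element is close to a polynomial of degree $O(\log n)$ in the element's mass. Insensitivity then extrapolates from heavy masses to light ones.

### 1.4 Related Work

**Distribution Testing with Limited Memory.** The closest work after [DGKR19] is that of Berg, Ordentlich and Shayevitz [BOS22], who prove that time-invariant uniformity testers need $\Omega(n)$ states. They also choose the hard distribution after seeing the machine. They take a vertex of a section of the cube on which the stationary distribution is unchanged. Our maximization is a second-order version of this step, and similar vertex arguments are familiar in discrepancy theory [BF81]. Their linear argument does not extend directly to our setting, where each of more than $n$ steps imposes its own constraints.

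Canonne and Yang [CY24] simplify the testers of [DGKR19] and extend their range, assuming $m\ge\log n$. They ask whether randomized testers can outperform deterministic ones. Our results give a polynomial separation below their range of $m$, provided the seed is not charged to the memory. Li and Lyu [LL25] extend the $\Omega(n/(m\epsilon^2))$ bound to several passes, up to logarithmic factors.

**Distributed Testing.** Suppose each sample is compressed to $m$ bits and sent simultaneously to a referee with unlimited memory. With $r$ shared random bits and $m+r\le\log n$, uniformity testing then takes $\Theta(n^{3/2}/(2^{m+r/2}\epsilon^2))$ samples [ACT20, ACH+20]. Those lower bounds also choose perturbations in directions where the protocol is insensitive.

Although the formula agrees with ours, neither result implies the other. A streaming tester has no referee, but its state carries information from one step to the next. Lower bounds that allow arbitrary sequential interaction [ACL+22] also cover public coins, and are $O(n)$ at constant distance.

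**Branching Programs.** The biases that narrow programs can detect are studied in work on the coin problem [BV10, Ste13, BGZ21]. We use the Fourier growth theorem of Chattopadhyay, Hatami, Reingold and Tal [CHRT18]. Our amplifier is Valiant's formula [Val84], and its use with few states follows the coin problem literature. That a cut through a narrow program has low rank is a standard observation [Nis91]. Masking light elements by heavy ones is the classical source of hardness for closeness testing [BFR+00, CDVV14].

### 1.5 Organization

Section 2 defines the model. Sections 3 and 4 give the upper and lower bounds for uniformity. Sections 5 and 6 do the same for closeness. Section 7 lists open problems.

## 2 Preliminaries

**Notation.** We write $U_n$ for the uniform distribution on $[n]$, and $p(A)=\sum_{i\in A}p_i$. Logarithms are in base $2$. In statements involving $O_\epsilon(\cdot)$, the constant may depend on $\epsilon$, and $n$ is sufficiently large in terms of $\epsilon$. A *stochastic* matrix is nonnegative with all row sums equal to $1$.

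**Definition 1 (Streaming Algorithm).** An $S$-state algorithm on $k$ samples consists of a probability row vector $\pi_0\in\mathbb R^S$, a stochastic $S\times S$ matrix $K_t(x)$ for each $t\in[k]$ and each symbol $x$, and a vector $v\in[0,1]^S$. The initial state $Y_0$ has law $\pi_0$. On reading the sample $X_t$, the algorithm draws $Y_t$ from row $Y_{t-1}$ of $K_t(X_t)$. It finally accepts with probability $v(Y_k)$.

The algorithm uses $m$ bits if $S\le2^m$. An algorithm with an $r$-bit seed is a uniform mixture of $2^r$ such algorithms.

For a real vector $z$, put $M_t(z)=\sum_xz_xK_t(x)$. The acceptance probability on i.i.d. samples from $p$ is the polynomial
$$f(p)=\pi_0M_1(p)M_2(p)\cdots M_k(p)\,v.\tag{1}$$

**Definition 2 (Testing Problems).** A uniformity tester receives samples from $p$. It must accept if $p=U_n$ and reject if $\|p-U_n\|_1\ge\epsilon$. A closeness tester receives labelled samples, equal to $(i,+)$ with probability $p_i/2$ and to $(i,-)$ with probability $q_i/2$. It must accept if $p=q$ and reject if $\|p-q\|_1\ge\epsilon$. Here $0<\epsilon<1$, and the answer must be correct with probability at least $2/3$.

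Our closeness results also hold if samples from $p$ and $q$ arrive alternately, one per step. One extra bit lets an algorithm use a random one of each two consecutive samples, which simulates a labelled sample. Conversely, an alternating tester can be run on labelled samples with one extra bit. Give each of its $k$ steps a group of $\lceil\log(100k)\rceil$ samples, and use the first one with the required label. This adds $1/100$ to the error, which the proof in Section 6 tolerates.

A closeness tester also tests uniformity with the same resources, since samples from $q=U_n$ can be generated by coin tosses.

## 3 Uniformity Testing with Sublogarithmic Memory

### 3.1 Bipartite Collisions, One Block at a Time

Fix integers $1\le b\le L$, and partition $[n]$ into $\lceil n/b\rceil$ blocks of size at most $b$. We use two procedures. The first rules out very heavy blocks.

> **Procedure SCREEN.** For each block $B$ in turn:
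> 1. Read five groups of $\lceil L/b\rceil$ samples.
> 2. Reject if every group contains an element of $B$.

> **Procedure SWEEP.** For each block $B$ in turn:
> 1. Read $L$ samples, and store the first that lies in $B$, if there is one.
> 2. Read $L$ more samples. Declare a *hit* if the stored element is among them.

Let $Z$ be the number of hits in a sweep. It is a sum of independent indicators, one for each block. Put $\nu=L^2/n$.

**Lemma 3.** *Suppose that $bL\le\epsilon^2n/140$.*

*(i) If $p=U_n$, then SCREEN rejects with probability at most $n(2L/n)^5$. Each block has a hit with probability at most $b\nu/n$, and $\mathbf E[Z]\le\nu$.*

*(ii) If $\|p-U_n\|_1\ge\epsilon$, then either SCREEN rejects with probability at least $9/10$, or $\mathbf E[Z]\ge(1+\epsilon^2/2)\nu$.*

*Proof.* Let $B_i$ be the block containing $i$. If $p_i>0$, the probability of a hit on element $i$ is
$$\frac{p_i}{p(B_i)}\left(1-(1-p(B_i))^L\right)\left(1-(1-p_i)^L\right).\tag{2}$$
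We use the bounds $Lx/(1+Lx)\le1-(1-x)^L\le Lx$ for $x\in[0,1]$.

For (i), a group meets a given block with probability at most $\lceil L/b\rceil b/n\le2L/n$. A union bound gives the first claim. The others follow because (2) is at most $L^2/n^2$.

For (ii), suppose first that some block has $Lp(B)\ge5b$. Then SCREEN rejects with probability at least $1-5e^{-5}>9/10$. Otherwise, put $w_i=(1+Lp(B_i))(1+Lp_i)\ge1$. Expanding the product gives
$$\|w\|_1\le n+bL+L+5bL\le(1+\epsilon^2/20)\,n.$$
The distribution $\bar w=w/\|w\|_1$ therefore has $\bar w_i\ge(1-\epsilon^2/20)/n$. Hence $\|\bar w-U_n\|_1\le\epsilon^2/10$ and $\|p-\bar w\|_1\ge0.9\epsilon$. By (2) and Cauchy–Schwarz,
$$\mathbf E[Z]\ge L^2\sum_i\frac{p_i^2}{w_i}=\frac{L^2}{\|w\|_1}\left(1+\sum_i\frac{(p_i-\bar w_i)^2}{\bar w_i}\right)\ge\nu\,\frac{1+0.81\epsilon^2}{1+\epsilon^2/20}\ge\left(1+\frac{\epsilon^2}2\right)\nu.\qquad\square$$

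### 3.2 Deterministic Uniformity Testing

**Theorem 4.** *There are deterministic $m$-bit uniformity testers with error at most $1/10$ that use*

*(a) $O_\epsilon(n^{3/2}/2^m)$ samples, if $8\le2^m\le\sqrt n$;*

*(b) $O(n^{3/2}/(2^m\epsilon^4))$ samples, if $1000/\epsilon^2\le2^m\le\epsilon^2\sqrt n/1000$.*

*Proof of (a).* Take $L=\lceil4\sqrt n/\epsilon\rceil$, so that $16/\epsilon^2\le\nu\le25/\epsilon^2$. Take
$$b=\min\left\{2^m-4,\ \left\lfloor\frac{\epsilon^2n}{140L}\right\rfloor\right\}=\Omega_\epsilon(2^m).$$
Run SCREEN and then $J=\lceil3e^{\nu+1}\rceil$ sweeps. Accept if SCREEN did not reject and some sweep had no hit.

**Completeness.** SCREEN rejects $U_n$ with probability $o(1)$. Since $1-x\ge e^{-x-x^2}$ for $0\le x\le1/2$, Lemma 3(i) gives
$$\Pr[Z=0]\ge e^{-\nu-b\nu^2/n}\ge e^{-\nu-1}.$$
So some sweep has no hit with probability at least $1-e^{-3}$.

**Soundness.** By Lemma 3(ii), we may assume that $\mathbf E[Z]\ge\nu+8$. Then $\Pr[Z=0]\le e^{-\nu-8}$, and the tester accepts with probability at most $Je^{-\nu-8}\le4e^{-7}$.

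**Memory and Samples.** SCREEN needs four states: rejected, block cleared, waiting in this group, and seen in this group. The sweeps need $b$ states for the stored element and four more: nothing stored, this sweep has a hit, accepted, and rejected. All loop indices are determined by the position in the stream. The number of samples is $O(JLn/b)=O_\epsilon(n^{3/2}/2^m)$. $\square$

*Proof of (b).* Take $L=\lceil24\sqrt n/\epsilon^2\rceil$ and $b=\lfloor\epsilon^22^m/1000\rfloor$. The hypothesis implies $1\le b\le L\le n^{3/4}/40$ and $bL\le\epsilon^2n/140$.

Run SCREEN and one sweep. Let $Z_j$ count the hits in the first $j$ blocks, and let $e_j$ be its expectation under $U_n$. Reject as soon as $|Z_j-e_j|>4\sqrt\nu$, and accept if neither procedure rejects. At any position the counter has at most $201/\epsilon^2$ possible values, so $201(b+2)/\epsilon^2+1\le2^m$ states suffice.

Under $U_n$, SCREEN rejects with probability at most $20^{-5}$. By Kolmogorov's inequality, the sweep rejects with probability at most $1/16$.

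If $\mathbf E[Z]\ge(1+\epsilon^2/2)\nu$, then
$$\mathbf E[Z]-\nu\ge\frac{\epsilon^2}3\mathbf E[Z]\ge8\sqrt{\mathbf E[Z]}.$$
Acceptance then requires $Z\le\mathbf E[Z]-4\sqrt{\mathbf E[Z]}$, which has probability at most $1/16$ by Chebyshev's inequality. The number of samples is $O(Ln/b)$. $\square$

### 3.3 Uniformity Testing with a Seed

As in [ACH+20], we use the seed to shrink the domain. We restrict to a subset rather than hash, so that the distance stays constant.

**Theorem 5.** *Let $m\ge4$ and $2m+r\le\log n$. There is an $m$-bit uniformity tester with an $r$-bit seed that uses $O_\epsilon(n^{3/2}/2^{m+r/2})$ samples.*

*Proof.* Put $N=2^r$ and $n'=\lceil C_\epsilon n/N\rceil$, where $C_\epsilon\ge500/\epsilon$ is sufficiently large. If $n'>n/2$, then $N=O_\epsilon(1)$ and Theorem 4(a) suffices. Assume therefore that $x_0:=n'/n\le1/2$.

**Choice of subsets.** We need sets $W_1,\dots,W_N\subseteq[n]$ of size $n'$ with the following property. For every $D\subseteq[n]$ with $|D|\ge\epsilon n/4$, at least $9/10$ of the sets satisfy $|W_\sigma\cap D|\ge\epsilon n'/8$.

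Independent random sets have this property with positive probability. Indeed, for fixed $D$, a Chernoff bound shows that one set fails with probability at most $e^{-\epsilon n'/32}$. So more than $N/10$ sets fail with probability at most $2^Ne^{-\epsilon n'N/320}<2^{-n}$, and we take a union bound over $D$.

**The reduction.** On seed $\sigma$, let $W=W_\sigma$, and let $W'$ be a set of $n'$ dummy symbols. Put $G=\lceil1/x_0\rceil$ and $\theta(x)=1-(1-x)^G$, so that $\theta(x_0)>1/2$.

Each group of $G$ samples produces one symbol. If the group meets $W$, then with probability $1/(2\theta(x_0))$ the symbol is the group's first sample in $W$. In all other cases it is a uniformly random dummy. The symbols are i.i.d. with a law $\tilde p$ satisfying
$$\tilde p_i=\frac{p_i\,\psi(p(W))}{2\theta(x_0)}\quad(i\in W),\qquad\text{where }\psi(x)=\frac{\theta(x)}x=\sum_{j<G}(1-x)^j.$$
If $p=U_n$, then $\tilde p$ is uniform on $W\cup W'$.

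**Soundness.** Suppose that $\|p-U_n\|_1\ge\epsilon$. The total deficit $\sum_i(1/n-p_i)_+$ is at least $\epsilon/2$, so $D=\{i:p_i\le(1-\epsilon/4)/n\}$ has at least $\epsilon n/4$ elements. Consider a seed with $|W\cap D|\ge\epsilon n'/8$. There are two cases.

- Suppose $p(W)\le(1-\epsilon/8)x_0$. The function $\theta$ is concave, and $x_0\theta'(x_0)\ge(1-x_0)^{1/x_0}\ge1/4$. Hence $\theta(p(W))\le\theta(x_0)-\epsilon/32$, and $\tilde p(W)\le1/2-\epsilon/64$.
- Suppose $p(W)>(1-\epsilon/8)x_0$. Since $\psi$ is decreasing and $\theta$ is increasing, $\psi(p(W))\le\psi(x_0)/(1-\epsilon/8)$. Hence $\tilde p_i\le(1-\epsilon/8)/(2n')$ for every $i\in W\cap D$.

In both cases $\tilde p$ is at $\ell_1$ distance at least $\epsilon^2/64$ from uniform.

Feed the symbols to the tester of Theorem 4(a), with domain size $2n'$, distance $\epsilon^2/64$ and $m-1$ bits. This is allowed because $n'\ge4^m$. The remaining bit records whether the current group has produced its symbol. The error is at most $1/5$, and the number of samples is $G\cdot O_\epsilon(n'^{3/2}/2^m)=O_\epsilon(n^{3/2}/(2^m\sqrt N))$. $\square$

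## 4 Memory Lower Bound for Uniformity Testing

**Theorem 6.** *Let $0<\epsilon\le1/2$ and $2^{m+r}\le n/12$. Every $m$-bit uniformity tester with an $r$-bit seed uses*
$$k\ge\frac{n^{3/2}}{405\,\epsilon^2\,2^{m+r/2}}$$
*samples.*

Write $S=2^m$ and $N=2^r$. The acceptance probability $f$ is an average of $N$ polynomials of the form (1).

### 4.1 Curvature of the Acceptance Probability

Let $\mathcal Z=\{z\in\mathbb R^n:\sum_iz_i=0\}$. For a distribution $p$ of full support, give $\mathcal Z$ the Euclidean norm $\|z\|_{(p)}^2=\sum_iz_i^2/p_i$. Let $Q_p(z)$ be the coefficient of $\xi^2$ in $f(p+\xi z)$.

**Lemma 7.** *For every $p$ of full support and every integer $R\ge1$, there is a subspace $V\subseteq\mathcal Z$ of codimension at most $RSN$ in $\mathcal Z$ with the following property. Every family $z^1,\dots,z^d\in V$ that is orthonormal for $\|\cdot\|_{(p)}$ satisfies*
$$\sum_{j=1}^d|Q_p(z^j)|\le\frac k2\sqrt{\frac SR}.$$

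*Proof.* It suffices to treat $N=1$. For general $N$, intersect the subspaces for the different seeds and average the inequalities.

Write $M_t=M_t(p)$, $\pi_t=\pi_0M_1\cdots M_t$ and $v_t=M_{t+1}\cdots M_kv$. All expectations refer to a run on samples from $p$. By (1),
$$Q_p(z)=\sum_{s<t}\pi_{s-1}\,M_s(z)\,M_{s+1}\cdots M_{t-1}\,M_t(z)\,v_t.\tag{3}$$
Partition $[k]$ into at most $R$ intervals, called windows, each of length at most $\lceil k/R\rceil$.

**Pairs in different windows.** Let $V$ consist of the $z\in\mathcal Z$ such that, for every window $(a,b]$,
$$\sum_{a<s\le b}\pi_{s-1}M_s(z)M_{s+1}\cdots M_b=0.\tag{4}$$
This is $S$ linear equations per window. The terms of (3) with $s\in(a,b]$ and $t>b$ sum to the row vector in (4) times a column vector. They therefore cancel when $z\in V$.

**Pairs in the same window.** Let $I_t$ be the set of positions before $t$ in the window of $t$, so that $|I_t|\le k/R$. For $z\in V$ we now have
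$$Q_p(z)=\sum_{t=1}^k\sum_{u=1}^S\alpha_{t,u}(z)\,\beta_{t,u}(z),$$
where the linear functionals $\alpha_{t,u}$ and $\beta_{t,u}$ on $\mathcal Z$ are
$$\alpha_{t,u}(z)=\sum_{s\in I_t}\big(\pi_{s-1}M_s(z)M_{s+1}\cdots M_{t-1}\big)_u,\qquad\beta_{t,u}(z)=\big(M_t(z)v_t\big)_u.$$

We bound their norms. For $z\in\mathcal Z$, put $g(x)=z_x/p_x$. The variables $g(X_s)$ are independent, with mean $0$ and variance $\|z\|_{(p)}^2$. Moreover,
$$\alpha_{t,u}(z)=\mathbf E\Big[\mathbf 1\{Y_{t-1}=u\}\sum_{s\in I_t}g(X_s)\Big].$$
Cauchy–Schwarz gives $\|\alpha_{t,u}\|\le\sqrt{\pi_{t-1}(u)\,k/R}$. In particular, states with $\pi_{t-1}(u)=0$ contribute nothing.

For the other states, since $g$ has mean $0$,
$$\beta_{t,u}(z)=\mathbf E\big[g(X_t)\,(v_t(Y_t)-v_{t-1}(u))\ \big|\ Y_{t-1}=u\big].$$
Hence $\|\beta_{t,u}\|\le\sigma_{t,u}$, where $\sigma_{t,u}^2=\mathbf E[(v_t(Y_t)-v_{t-1}(u))^2\mid Y_{t-1}=u]$.

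The sequence $v_t(Y_t)$ is a martingale with values in $[0,1]$. Its increments are orthogonal, so
$$\sum_{t,u}\pi_{t-1}(u)\,\sigma_{t,u}^2\le\mathbf{Var}[v(Y_k)]\le\frac14.$$

By Cauchy–Schwarz and Bessel's inequality, $\sum_j|\alpha_{t,u}(z^j)\beta_{t,u}(z^j)|\le\|\alpha_{t,u}\|\,\|\beta_{t,u}\|$. Summing over the $kS$ pairs $(t,u)$ and applying Cauchy–Schwarz once more, we get
$$\sum_j|Q_p(z^j)|\le\sqrt{\frac kR}\sum_{t,u}\sqrt{\pi_{t-1}(u)}\,\sigma_{t,u}\le\sqrt{\frac kR}\cdot\frac{\sqrt{kS}}2.\qquad\square$$

### 4.2 Finding a Hard Distribution

*Proof of Theorem 6.* Put $\delta=3\epsilon/2\le3/4$ and $\lambda=60kS\sqrt N/n^{3/2}$. Let $p$ maximize
$$\Psi(p)=f(p)+\lambda n\|p-U_n\|_2^2$$
over the distributions with $|p_i-1/n|\le\delta/n$ for all $i$. Call $i$ *free* if $|p_i-1/n|<\delta/n$.

We claim that at most $n/3$ coordinates are free. Suppose otherwise, and apply Lemma 7 at $p$ with
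$$R=\left\lfloor\frac n{12SN}\right\rfloor\ge\frac n{24SN}.$$
The vectors of $V$ supported on free coordinates form a space of dimension at least $n/3-1-n/12\ge n/6$. Some member $z$ of an orthonormal basis of this space satisfies
$$|Q_p(z)|\le\frac6n\cdot\frac k2\sqrt{\frac{24S^2N}n}<\frac\lambda4.$$
Since every $p_i\ge1/(4n)$, we have $n\|z\|_2^2\ge\frac14\|z\|_{(p)}^2=\frac14$. So the coefficient of $\xi^2$ in $\Psi(p+\xi z)$ is strictly positive. But $p+\xi z$ is feasible for all small $\xi$ of either sign. This contradicts maximality and proves the claim.

It follows that $\|p-U_n\|_1\ge2\delta/3=\epsilon$, so $f(p)\le1/3$. On the other hand, $\Psi(p)\ge\Psi(U_n)=f(U_n)\ge2/3$. Therefore
$$\frac13\le\lambda n\|p-U_n\|_2^2\le\lambda\delta^2=\frac{135\,\epsilon^2kS\sqrt N}{n^{3/2}}.\qquad\square$$

For large $n$, the condition $2^{m+r}\le n/12$ holds throughout the ranges of Theorems 4 and 5. This proves the first two rows of Table 1, and the lower bound in the last row.

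For $m\ge\frac12\log n$, Theorem 4(a) gives $O_\epsilon(n)$ samples. Combining this with the testers of [DGKR19, CY24] and the lower bounds of [DGKR19, Pan08] gives the formula for all $m$ in Section 1.2.

## 5 Closeness Testing with Sublogarithmic Memory

**Theorem 8.** *There are closeness testers that use*

*(a) an absolute constant number of bits and $O_\epsilon(n^2)$ samples;*

*(b) $\log\log n+O(1)$ bits and $O_\epsilon(n^{1.97})$ samples.*

Put $\mu_i=(p_i+q_i)/2$ and $y_i=(p_i-q_i)/(p_i+q_i)$, with $y_i=0$ if $\mu_i=0$. Call $i$ a *witness* if $\mu_i\ge\epsilon/(8n)$ and $|y_i|\ge\epsilon/8$. If $\|p-q\|_1\ge\epsilon$, then $\sum_i\mu_i|y_i|\ge\epsilon/2$. The non-witnesses contribute at most $\epsilon/4$ to this sum, so the witnesses have total $\mu$-mass at least $\epsilon/4$.

### 5.1 Closeness Testing with Constant Memory

Let $\phi=(\sqrt5-1)/2$, so that $1-\phi^2=\phi$. A *probe* is a streaming procedure of fixed length that outputs a bit. We require the bit to be $1$ with probability $\phi+\beta$, where $\beta\ge0$ for all $p,q$, and $\beta=0$ when $p=q$. We call $\beta$ the *bias*.

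**Lemma 9.** *Suppose a probe has bias at least $\beta_0>0$ whenever $\|p-q\|_1\ge\epsilon$. Then there is a closeness tester that runs it $O_{\beta_0}(1)$ times and uses two more states.*

*Proof.* Choose $a$ with $(1+\beta_0/\phi)^a\ge100$. Make $J=\lceil3(\phi+\beta_0)^{-a}\rceil$ groups of $a$ runs, and reject if all outputs in some group are $1$. The extra states are "this group has failed" and "rejected". If $p=q$, the tester rejects with probability at most $J\phi^a\le0.04$. In the far case it rejects with probability at least $1-e^{-3}$. $\square$

> **Probe ELEMENT$(i,L)$.**
> 1. Read $L\ge2$ samples. If $i$ occurs at least twice, let $c=1$ if its first two occurrences have the same label, and $c=0$ if they do not. Otherwise let $c$ be a fair bit.
> 2. With probability $2\phi-1$ output $1$. Otherwise output $c$.

This probe uses $O(1)$ states. Given the positions where $i$ occurs, its labels are independent signs of mean $y_i$. Two of them agree with probability $(1+y_i^2)/2$. The bias is therefore
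$$\beta_i(L)=(1-\phi)\,y_i^2\,\Pr[\mathrm{Bin}(L,\mu_i)\ge2]=\Omega\left(y_i^2\min\{1,L\mu_i\}^2\right).\tag{5}$$

> **Probe SCAN$(L)$.** Give each $i\in[n]$ in turn a segment of $L+1$ samples.
> 1. If no element has been selected yet and the first sample of the segment is an occurrence of $i$, select $i$ with probability $1/2$.
> 2. If $i$ is selected, run ELEMENT$(i,L)$ on the rest of the segment, and keep its output as the final output.
> 3. If no element is ever selected, output $1$ with probability $\phi$.

Element $i$ is selected with probability $\frac{\mu_i}2\prod_{j<i}(1-\mu_j/2)\ge\mu_i/4$. So SCAN$(L)$ is a probe with $O(1)$ states, $n(L+1)$ samples, and bias at least
$$\frac14\sum_i\mu_i\,\beta_i(L).\tag{6}$$

*Proof of Theorem 8(a).* By (5), every witness has $\beta_i(n)=\Omega_\epsilon(1)$. By (6), SCAN$(n)$ has bias $\Omega_\epsilon(1)$ in the far case. Apply Lemma 9. $\square$

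### 5.2 Subquadratic Closeness Testing

We combine probes in two ways. In both, the probes receive disjoint consecutive segments of the stream and share the same set of states.

**Lemma 10.** *Given probes with at most $s$ states each, there is a probe with $s+3$ states whose bias is the average of their biases. Its length is the sum of their lengths.*

*Proof.* Suppose there are $J$ probes. If none has been run yet, run the $j$-th with probability $1/(J-j+1)$. Each is then run with probability $1/J$. The extra states are "not started", "finished with $0$" and "finished with $1$". $\square$

Put $\kappa=4\phi^2\approx1.528$.

**Lemma 11.** *Let $0<\beta\le1/100$, and let $D$ be the largest integer with $\kappa^D\beta\le1/100$. Then $4^D\le\beta^{-3.3}$. Any $4^D$ probes with at most $s$ states each can be combined into a probe with $s+2D$ states, whose length is the sum of their lengths. Whenever a $\rho$ fraction of them have bias at least $\beta$, the combined probe has bias at least $\rho/200$.*

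*Proof.* The first claim holds because $\log4/\log\kappa<3.3$. Place the probes at the leaves of a complete $4$-ary tree of depth $D$ with gates $(b_1\wedge b_2)\vee(b_3\wedge b_4)$.

Evaluate each gate from left to right, skipping any input that can no longer affect its value. While an input is being evaluated, the gate need not store anything. While inputs are being skipped, it needs two states. This gives $s+2D$ states in total.

Consider a gate whose inputs have biases $a_1,\dots,a_4\in[0,\tau]$, with average $\bar a$. Put $x=\phi(a_1+a_2)+a_1a_2$ and $x'=\phi(a_3+a_4)+a_3a_4$. The gate outputs $1$ with probability $1-(\phi-x)(\phi-x')$. Its bias is therefore
$$\kappa\bar a+\phi(a_1a_2+a_3a_4)-xx'.$$
We have $a_1a_2+a_3a_4\le2\tau\bar a$ and $xx'\le(a_1+a_2)(a_3+a_4)\le4\tau\bar a$. Hence
$$(1-3\tau)\kappa\bar a\ \le\ \text{bias of the gate}\ \le\ (1+\tau)\kappa\bar a.\tag{7}$$

The formula is monotone and maps zero biases to zero bias, so the root is a probe. By monotonicity, we may also assume that a $\rho$ fraction of the leaves have bias exactly $\beta$ and the rest have bias $0$.

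Let $\tau_j$ be the largest bias at height $j$. By (7), $\tau_j\le\kappa^j\beta\exp(\sum_{l<j}\tau_l)$. Since $\sum_{l<D}2\kappa^l\beta\le0.04$, induction gives $\tau_j\le2\kappa^j\beta$. Averaging the lower bound in (7) over each level, we find that the root has bias at least
$$\kappa^D\rho\beta\prod_{j<D}(1-3\tau_j)\ge\frac{0.88\,\rho}{100\kappa}\ge\frac\rho{200}.\qquad\square$$

*Proof of Theorem 8(b).* Put $A=n^{0.03}$. We construct two probes, at least one of which has bias $\Omega_\epsilon(1)$ for each far pair $p,q$.

**Case I: the witnesses with $\mu_i\ge A/n$ have mass at least $\epsilon/8$.** By (5) and (6), SCAN$(\lceil n/A\rceil)$ has bias $\Omega_\epsilon(1)$. It uses $O(n^{1.97})$ samples.

**Case II: the witnesses with $\mu_i<A/n$ have mass at least $\epsilon/8$.** There are then at least $\epsilon n/(8A)$ witnesses. Let $L=\lceil n^{6/7}\rceil$. By (5), every witness has $\beta_i(L)\ge\beta:=c_\epsilon n^{-2/7}$, for a constant $c_\epsilon>0$.

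For this $\beta$, the trees of Lemma 11 have $4^D=O_\epsilon(n^{6.6/7})\le n$ leaves. Place the $n$ probes ELEMENT$(i,L)$ at the leaves of $\lceil n/4^D\rceil$ such trees, and fill unused leaves with probes of bias $0$. There are at most $2n$ leaves in total.

Average the trees by Lemma 10. The resulting probe uses $O(nL)$ samples and has bias at least $\beta':=\epsilon/(3200A)$. Now apply Lemma 11 with $\beta'$ to copies of this probe. We obtain bias at least $1/200$ with
$$O_\epsilon(A^{3.3}nL)=O_\epsilon(n^{0.099+13/7})=O_\epsilon(n^{1.97})$$
samples.

Finally, average the probes from the two cases and apply Lemma 9. The total number of states is $O(\log n)$. $\square$

## 6 Memory Lower Bound for Closeness Testing

**Theorem 12.** *There is an absolute constant $C$ such that, for $\epsilon\le1/8$ and all sufficiently large $n$, every closeness tester on $[n]$ with $S\ge2$ states uses at least $n^2/(\log n)^{CS}$ samples.*

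Changing $n$ by a constant factor only affects $C$. We therefore work on a domain of size $2n+1$.

### 6.1 Background on Fourier Growth

We use the following theorem, which is also restated in [FK18, Theorem 3.2].

**Fact 13 ([CHRT18]).** *There is an absolute constant $C_0\ge1$ with the following property. Let $g:\{\pm1\}^\ell\to\{0,1\}$, with $\ell\ge2$, be computed by a deterministic read-once branching program of width $S$ that reads its variables in order. Then for every $j\ge1$,*
$$\sum_{|T|=j}|\hat g(T)|\le(C_0\log\ell)^{Sj}.$$

Put $\Lambda=(2C_0\log n)^S$.

**Corollary 14.** *Let $\ell\le n^2$, and let $M_t,D_t$ be $S\times S$ matrices such that $M_t+D_t$ and $M_t-D_t$ are stochastic for all $t\in[\ell]$. Let $\pi$ be a probability vector, and let $v'\in[0,1]^S$. Then for every $j\ge0$, the coefficient of $\xi^j$ in*
$$\pi\,(M_1+\xi D_1)\cdots(M_\ell+\xi D_\ell)\,v'$$
*has absolute value at most $\Lambda^j$.*

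*Proof.* By padding with identity matrices, assume that $\ell=n^2$. Construct a random deterministic program by making the following choices independently. Draw the start state from $\pi$. For each $t$, sign $y_t$ and state $u$, draw the successor from row $u$ of $M_t+y_tD_t$. Make each final state $u$ accepting with probability $v'(u)$.

The expected output on $y\in\{\pm1\}^\ell$ is the multilinear polynomial $\pi\prod_t(M_t+y_tD_t)\,v'$. By Fact 13 and the triangle inequality, its coefficients of degree $j$ have absolute sum at most $\Lambda^j$. Now set every $y_t=\xi$. $\square$

### 6.2 The Hard Family

We use the paired bins of [DGKR19], but give the pairs unknown masses. Call $(\mu,z)\in\mathbb R^n\times\mathbb R^n$ *admissible* if
$$\mu_i\ge\frac1{4n}\ \text{ and }\ |z_i|\le\frac1{8n}\ \text{ for all }i,\qquad\sum_i\mu_i\le\frac12.$$
Define distributions on $([n]\times\{1,2\})\cup\{\bot\}$ by
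$$p_{(i,1)}=q_{(i,2)}=\frac{\mu_i+z_i}2,\qquad p_{(i,2)}=q_{(i,1)}=\frac{\mu_i-z_i}2,\qquad p_\bot=q_\bot=1-\sum_i\mu_i.$$
Then $\|p-q\|_1=2\|z\|_1$.

Consider a source that emits the symbols $i^+$ and $i^-$ with probabilities $(\mu_i\pm z_i)/2$, and $\bot$ otherwise. One such symbol and one coin toss generate a labelled sample. The toss determines the label, and the label and the sign together determine the bin.

We may thus regard the tester as reading these symbols, with the same $S$ and $k$. Its acceptance probability is the polynomial $f(\mu,z)=\pi_0M_1\cdots M_kv$, where
$$M_t=K_t(\bot)+\sum_i\big(\mu_iA_{t,i}+z_iC_{t,i}\big),$$
$$A_{t,i}=\frac{K_t(i^+)+K_t(i^-)}2-K_t(\bot),\qquad C_{t,i}=\frac{K_t(i^+)-K_t(i^-)}2.$$
We write $\partial_i$ for $\partial/\partial z_i$. Our first lemma bounds the sensitivity of the tester at heavy coordinates.

**Lemma 15.** *For every admissible $(\mu,z)$, we have $\sum_i\mu_i^2\,|\partial_i^2f(\mu,z)|\le16\Lambda^2$.*

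*Proof.* Let $\eta\in\{-1,0,1\}^n$, and put $D_t=\frac12\sum_i\eta_i\mu_iC_{t,i}$. Since $|z_i|+\mu_i/2\le\mu_i$, both $M_t\pm D_t$ are stochastic. Corollary 14 with $j=2$ gives
$$\Big|\frac18\sum_{i,i'}\eta_i\eta_{i'}\mu_i\mu_{i'}\,\partial_i\partial_{i'}f\Big|\le\Lambda^2.$$
Take $\eta$ to be independent uniform signs on $\{i:\partial_i^2f>0\}$ and zero elsewhere, and average. Do the same on the complementary set, and add the two bounds. $\square$

We now fix the parameters
$$d=\lceil\log(22^3n^4)\rceil,\qquad H=\left\lfloor\frac n{4\cdot10^5\,d^6\Lambda^2}\right\rfloor,\qquad w=\frac1{8H},\qquad\theta=\frac{2H}\Lambda.$$
If $H<\Lambda$, then $n^2\le(\log n)^{O(S)}$ and Theorem 12 is trivial. We therefore assume that $H\ge\Lambda$, so that $\theta\ge2$. It then suffices to derive a contradiction from
$$k\le\frac{H^2}{128\,S^2\Lambda}.\tag{8}$$
Note that (8) implies $k\le n^2$.

### 6.3 From Heavy Coordinates to Light Coordinates

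Put $\bar K_t=\frac1{16n}\sum_i\big(K_t(i^+)+K_t(i^-)\big)$. Say that step $t$ *watches* $i$ if some entry of $K_t(i^+)$ or $K_t(i^-)$ exceeds the corresponding entry of $\theta\bar K_t$. Let $T_i$ be the set of steps that watch $i$. Call $i$ *quiet* if $|T_i|\le H/4$. These notions depend only on the tester.

**Claim 16.** *At least $3n/4$ coordinates are quiet.*

*Proof.* For a fixed step and matrix entry, at most $16n/\theta$ symbols exceed the threshold. Hence $\sum_i|T_i|\le16nS^2k/\theta=8nS^2k\Lambda/H$. By (8), this is at most $nH/16$. $\square$

Fix an admissible $(\mu,z)$ and a quiet coordinate $i$. With $e_i$ the $i$-th unit vector, define the polynomial
$$h(x)=\partial_i^2f(\mu+xe_i,\,z).$$

**Lemma 17.** *For every complex $x$ with $|x|\le2w$, we have $|h(x)|\le22^3n^4$.*

*Proof.* Write $A_t=A_{t,i}$ and $C_t=C_{t,i}$. Let $\|\cdot\|$ denote the maximum absolute row sum. This norm is submultiplicative, and $\|A_t\|\le2$ and $\|C_t\|\le1$.

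**Steps that do not watch $i$.** By admissibility, $M_t\ge\bar K_t$ and $M_t\ge\frac12K_t(\bot)$ entrywise. So for $t\notin T_i$, each of $K_t(i^+)$, $K_t(i^-)$ and $K_t(\bot)$ is at most $\theta M_t$. It follows that $|A_t|\le\theta M_t$ entrywise. The rows of $A_t$ sum to zero, so $M_t\pm A_t/\theta$ are stochastic.

Put $N_t=M_t+xA_t$ for $t\notin T_i$, and $N_t=M_t$ for $t\in T_i$. Consider the product of the $N_t$ over any interval of steps. Apply Corollary 14 with $\xi=\theta x$, taking $D_t=A_t/\theta$ outside $T_i$ and $D_t=0$ on $T_i$. Here $|\xi|\le2w\theta=1/(2\Lambda)$.

Choosing $\pi$ to be a point mass and $v'$ an indicator, we see that any subset of the entries in a row of the product has a sum of modulus at most $\sum_j2^{-j}=2$. Split the real parts and the imaginary parts by sign. This shows that the product has norm at most $8$.

**Steps that watch $i$.** Now consider the product of the matrices $M_t+xA_t$ over an interval. Expand it according to the set $J\subseteq T_i$ of watching steps at which the term $xA_t$ is chosen. The other factors form at most $|J|+1$ interval products of the $N_t$. The norm of the whole product is therefore at most
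$$\sum_{J\subseteq T_i}(2|x|)^{|J|}\,8^{|J|+1}=8(1+16|x|)^{|T_i|}\le8e^{32w\cdot H/4}=8e<22.$$

Finally, $h(x)$ is twice a sum over pairs $s<t$. Each term contains $C_s$, $C_t$ and three such interval products. Hence $|h(x)|\le22^3k^2\le22^3n^4$. $\square$

**Lemma 18.** *If $x$ is uniform on $[0,w]$, then*
$$|h(0)|\le384\,d^6\left(w^{-2}\,\mathbf E\big[x^2|h(x)|\big]+1\right).$$

*Proof.* Let $P$ be the Taylor polynomial of $h$ at $0$ of degree $d$. By Lemma 17 and Cauchy's estimates, $|h-P|\le22^3n^4\,2^{-d}\le1$ on $[0,w]$.

Let $\|P\|_\infty$ be the maximum of $|P|$ on $[0,w]$. Markov's inequality for polynomials gives $|P'|\le2d^2\|P\|_\infty/w$ on this interval. So $|P|\ge\|P\|_\infty/2$ on a subinterval of length $w/(4d^2)$. It follows that
$$\mathbf E\big[x^2|P(x)|\big]\ge\frac1w\cdot\frac{\|P\|_\infty}2\cdot\frac13\left(\frac w{4d^2}\right)^3=\frac{w^2\|P\|_\infty}{384\,d^6}.$$
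To finish, use $|h(0)|=|P(0)|\le\|P\|_\infty$ and $\mathbf E[x^2|P(x)|]\le\mathbf E[x^2|h(x)|]+w^2$. $\square$

### 6.4 Finding a Hard Pair

Draw $I_1,\dots,I_{H+1}$ uniformly from $[n]$ and $x_1,\dots,x_{H+1}$ uniformly from $[0,w]$, all independently. Put
$$\mu=\frac1{4n}\mathbf 1+\sum_{j=1}^Hx_je_{I_j},\qquad\mu'=\mu+x_{H+1}e_{I_{H+1}}.$$
Since $(H+1)w\le1/4$, both $(\mu,z)$ and $(\mu',z)$ are admissible for every $z$ in the cube $\mathcal C=[-\frac1{8n},\frac1{8n}]^n$. Define
$$F(z)=\mathbf E[f(\mu,z)].$$

**Lemma 19.** *For every $z\in\mathcal C$, we have $\sum_{i\text{ quiet}}|\partial_i^2F(z)|\le n^2$.*

*Proof.* The pairs $(I_j,x_j)$ are exchangeable, and $\mu'$ is a symmetric function of them. Also, $\sum_{j:I_j=i}x_j^2\le(\mu'_i)^2$ for every $i$. Lemma 15 therefore gives
$$\mathbf E\Big[x_{H+1}^2\,\big|\partial_{I_{H+1}}^2f(\mu',z)\big|\Big]=\frac1{H+1}\,\mathbf E\Big[\sum_{j=1}^{H+1}x_j^2\,\big|\partial_{I_j}^2f(\mu',z)\big|\Big]\le\frac{16\Lambda^2}{H+1}.$$
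Condition on $\mu$ and on $I_{H+1}=i$. If $i$ is quiet, Lemma 18 applies with $x=x_{H+1}$. Averaging over $\mu$ and $i$, we get
$$\frac1n\sum_{i\text{ quiet}}\mathbf E\big|\partial_i^2f(\mu,z)\big|\le384\,d^6\left(64H^2\cdot\frac{16\Lambda^2}{H+1}+1\right)\le4\cdot10^5\,d^6\Lambda^2H\le n.\qquad\square$$

*Proof of Theorem 12.* Assume (8), and let $z$ maximize $F(z)+2n\|z\|_2^2$ over $\mathcal C$. If $|z_i|<1/(8n)$, then maximality along coordinate $i$ gives $\partial_i^2F(z)\le-4n$. By Lemma 19, this can happen for at most $n/4$ quiet coordinates.

By Claim 16, at least $n/2$ coordinates therefore have $|z_i|=1/(8n)$. So for every value of $\mu$, the pair given by $(\mu,z)$ has $\|p-q\|_1\ge1/8$. Soundness implies $F(z)\le1/3$.

The pair given by $(\mu,0)$ always has $p=q$, so $F(0)\ge2/3$. By the choice of $z$,
$$F(z)\ge F(0)-2n\|z\|_2^2\ge\frac23-\frac1{32},$$
which is a contradiction. Hence $k>H^2/(128S^2\Lambda)\ge n^2/(\log n)^{O(S)}$. $\square$

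If $m\le(1-\delta)\log\log n$ for a constant $\delta>0$, then $S\le(\log n)^{1-\delta}$, and the bound is $n^{2-o(1)}$.

## 7 Conclusions and Future Directions

A tester that cannot hold one sample can still test uniformity and closeness. With very little memory, however, it needs polynomially more samples than an unrestricted algorithm needs to learn the distributions. We close with three questions.

**Dependence on the Distance.** Theorems 4(b) and 6 differ by a factor of $\epsilon^{-2}$, which is the number of values our collision counter can take. How much of this cost is necessary?

**Closeness Testing above the Threshold.** We have not optimized the exponent $1.97$. What is the right exponent with $O(\log\log n)$ bits, and how does it decrease as $m$ grows to $\log n$?

**Several Passes.** Both lower bounds use the product form (1), which fails when samples are read again. Does a constant number of passes with constant memory still require $n^{1+\Omega(1)}$ samples?
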